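# Hiding the Winner with Few Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern, Hossain, and Tucker-Foltz showed that an algorithm that knows how the electorate ranks every set of $t<m$ candidates may be unable to find the plurality winner with probability above $1/m$. Their elections have at least $(m-1)!$ voters. We ask how many voters it takes to hide the winner in this way. For fixed $t\ge3$ and $r=\lfloor (t-1)/2\rfloor$, we show that $O((\log m)^r)$ voters suffice. This is optimal up to a constant factor when $t$ is even or $t=3$, and up to a factor $O((\log\log m)^r)$ for odd $t\ge5$.

The lower bounds come from a positive result. With $n$ voters, exact answers to queries of size $t\ge3$ confine the plurality and single transferable vote winners to a shortlist whose length is bounded independently of $m$. For fixed $t$, the optimal worst-case probability of finding a winner is $2^{-(1+o(1))n}$ when $t=3$ and $2^{-\Theta(n^{1/r})}$ when $t\ge4$ is even. For odd $t\ge5$, we determine its logarithm up to a factor $O(\log n)$.

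## 1 Introduction

When there are many candidates, it is natural to ask voters about only a few at a time. Halpern, Hossain, and Tucker-Foltz [2024] study what is lost by doing so. In their model, an algorithm names $t$ of the $m$ candidates and learns the distribution of the voters' rankings of them. They prove that, whenever $t<m$, there are $m$ elections that answer every query identically and have $m$ different plurality winners. The winner is then completely hidden: no algorithm improves on a blind guess.

This result places no limit on the electorate. The elections used to prove it look uniformly random on every set of $m-1$ candidates, so they contain at least $(m-1)!$ different rankings. Yet small queries are most attractive when candidates are plentiful. On a deliberation platform where participants write the statements, there may be as many candidates as voters. A panel choosing among automatically generated proposals may be vastly outnumbered by them. One might hope that such electorates are too small to conceal their first choices entirely.

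We therefore ask: *how many voters does it take to hide the winner, and what must a smaller electorate give away?*

### 1.1 Contributions

Let $N(m,t)$ be the least number of voters needed to hide the plurality winner completely, and let $r=\lfloor (t-1)/2\rfloor$. We first show that very few voters are enough: $N(m,t)=O((\log m)^r)$ for fixed $t$ (Theorem 1). The construction identifies candidates with binary strings and voters with the rows of an orthogonal array.

Our main result is a converse that holds for arbitrary elections (Theorem 2). Suppose the voters hold at most $n$ distinct rankings. For $t\ge3$, the number of candidates who could be *anyone's* first choice, given all the answers, is bounded in terms of $n$ and $t$ alone. For $t=3$ the bound is $2^{n-1}$, and it is attained whenever a Hadamard matrix of order $n\ge4$ exists.

Together, these results give the following picture for fixed $t$ (Theorems 3 and 4). The last column is the best success probability that can be guaranteed with at most $n$ voters and any number of candidates. It applies to plurality, to single transferable vote (STV), and to every other rule that elects only candidates with a first-place vote.

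| Query size | $N(m,t)$ | Optimal success probability |
|---|---|---|
| $t=2$ | $\Theta(1)$ | $0$ for $n\ge2$ |
| $t=3$ | $\Theta(\log m)$ | $2^{-(1+o(1))n}$ |
| even $t\ge4$ | $\Theta((\log m)^r)$ | $2^{-\Theta(n^{1/r})}$ |
| odd $t\ge5$ | $\Omega\big((\frac{\log m}{\log\log m})^r\big)$ and $O((\log m)^r)$ | between $2^{-O(n^{1/r}\log n)}$ and $2^{-\Omega(n^{1/r})}$ |

When $t$ may grow with $m$, we obtain $N(m,t)=(2+\frac{\log m}{t})^{\Theta(t)}$ throughout the range $3\le t<m$.

Finally, we consider other rules (Theorem 5). Queries of size four give every voting rule a positive success guarantee that depends only on $n$. Queries of size three do not, even for a positional scoring rule with sixteen voters.

### 1.2 Related Work

The model is that of Halpern et al. [2024], who build on Bentert and Skowron [2020] to characterize the scoring rules computable at each query size. We use a thinned version of their parity construction in Lemma 3. More recently, Ouaguenouni et al. [2026] study how to elicit plurality scores on subsets of the candidates, and Ge et al. [2026] study elicitation from voters with linear utilities. For random utility models, Chierichetti et al. [2024] show that menus of size $\Theta(\sqrt m)$ are necessary and sufficient to predict all choice probabilities to a small constant error.

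The closest work with a bounded number of rankings is by Mao and Wu [2022, Theorem 2.6]. For sufficiently many candidates, they prove that all mixtures of $n$ rankings can be recovered from queries of size $t$ exactly when $t\ge2\lfloor\log_2n\rfloor+2$. Kahle [2010] proves a related uniqueness theorem for distributions with prescribed marginals, from which one can read off when the plurality winner is determined (Proposition 1). These results locate the point at which ambiguity first appears. Our question is how quickly it grows beyond that point.

Several of our tools are standard:

- Lexicographic orders on binary strings appear in constructions of scrambling families of orders [Spencer, 1971].
- Locating a support through a square with expectation zero is a basic device in truncated moment problems.
- Lemma 7 extends the degree reduction used in algebraic proofs of the Sauer–Shelah lemma [Smolensky, 1997; Moran and Rashtchian, 2016].
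- Known bounds on low-degree polynomials over subsets of the cube [Keevash and Sudakov, 2005; Ben-Eliezer et al., 2012] control the number of possible *rankings*, as we record in Lemma 8. This gives only the exponent $\lfloor t/4\rfloor$. To reach $\lfloor(t-1)/2\rfloor$, we count possible first choices directly.

## 2 Preliminaries

Logarithms are in base 2. We write $B(a,b)=\sum_{i=0}^b\binom ai$, and use the estimates $(a/b)^b\le\binom ab\le B(a,b)\le(ea/b)^b$ for integers $1\le b\le a$.

### 2.1 Voter preferences

Let $C$ be a set of $m$ candidates. A *ranking* $\sigma$ is a linear order $\succ_\sigma$ on $C$, and a *profile* $P$ is a probability distribution over rankings. A profile with $n$ *voters* is the uniform distribution on a list of $n$ rankings, with repetitions allowed. Restrictions to $Q\subseteq C$ are written $\sigma|_Q$ and $P|_Q$. A *favorite* of $P$ is a candidate who is ranked first with positive probability.

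### 2.2 Voting rules

A *voting rule* $f$ assigns a nonempty set of winners to every profile. A *positional scoring rule* awards $\alpha_j$ points for position $j$ and elects the candidates of highest expected score. *Plurality* has $\alpha=(1,0,\dots,0)$. *STV* repeatedly deletes a candidate of lowest plurality score, and elects everyone who is the last survivor under some way of breaking ties.

We call $f$ *top-supported* if all its winners are favorites. Plurality is top-supported. So is STV, because it begins by deleting all candidates of score zero, and these deletions transfer no votes.

### 2.3 Query model

A *$t$-query* is a set $Q\subseteq C$ with $|Q|\le t$, and its answer is the exact distribution $P|_Q$. Two profiles are *$t$-indistinguishable* if they give the same answer to every $t$-query. Algorithms may be randomized and adaptive, and we limit neither their running time nor their number of queries. Throughout, $t\ge2$ and
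$$r=\lfloor (t-1)/2\rfloor,\qquad\text{so that}\qquad 2r+1\le t\le2r+2.$$

For $t<m$, let $N(m,t)$ be the least $n$ for which there are $m$ pairwise $t$-indistinguishable profiles on $C$, each with at most $n$ voters, such that every candidate is the unique plurality winner of one of them.

This is exactly the point at which queries become useless in the worst case. Any algorithm has the same output distribution on all $m$ profiles, so it succeeds with probability at most $1/m$ on one of them. Conversely, suppose $n<N(m,t)$. Whatever the answers, some candidate is not the unique winner of any consistent profile with at most $n$ voters. Guessing among the others succeeds with probability at least $1/(m-1)$.

Finally, let $p_f(n,t)$ be the supremum of all $p$ such that, for every $m$, some $t$-query algorithm outputs an $f$-winner with probability at least $p$ on every profile with at most $n$ voters.

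## 3 A Lexicographic Construction

An *array of strength $k$* is a nonempty list $A$ of vectors in $\mathbb F_2^h$ whose projection onto any set of at most $k$ coordinates is uniform. It is *linear* if it lists each element of a subspace once. We use three classical constructions [see Hedayat et al., 1999; Alon et al., 1986].

**Lemma 1.** *For all $h\ge1$ and $t\ge2$, there are linear arrays of strength $t-1$ in $\mathbb F_2^h$*

1. *of size at most $2(2h)^r$, and*
2. *of size at most $2(e(1+h/t))^t$.*

*Moreover, a Hadamard matrix of order $n\ge4$ gives an array of strength $2$ and size $n$ in $\mathbb F_2^{n-1}$.*

The first is the dual BCH construction. The second is the Gilbert–Varshamov construction, which has size at most $2B(h-1,t-2)\le2B(h+t,t)$.

Now take $C=\mathbb F_2^h$. For $v\in\mathbb F_2^h$, let $\sigma_v$ rank $c$ above $d$ when $c$ agrees with $v$ at the first coordinate where $c$ and $d$ differ. One can think of $h$ binary issues with a common order of importance, and of $v$ as the voter's position on each. For an array $A$ and a vector $x$, let $P_x$ have one voter $\sigma_{x+a}$ for each $a\in A$.

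**Lemma 2.** *If $A$ has strength $t-1$, then the profiles $P_x$, for $x\in\mathbb F_2^h$, are pairwise $t$-indistinguishable. Consequently, $p_f(n,t)\le|A|/2^h$ for every top-supported $f$ and every $n\ge|A|$.*

*Proof.* Fix a $t$-query $Q$, and list it in dictionary order. The first coordinate at which two members of $Q$ differ is the minimum of the corresponding coordinates for the consecutive pairs between them. Hence $\sigma_v|_Q$ depends only on a fixed set of at most $t-1$ coordinates of $v$. For $v=x+a$ with $a$ uniform in $A$, these coordinates are uniform regardless of $x$.

An algorithm's output is therefore independent of a uniformly random $x$. The favorites of $P_x$ are the elements of $x+A$, and a fixed candidate is among them with probability at most $|A|/2^h$. ∎

For example, with sixteen voters and $2^{15}$ candidates, queries of size three cannot guarantee a success probability above $2^{-11}$.

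## 4 Hiding the Winner

Lemma 2 leaves many candidates tied and requires $m$ to be a power of two. We now remove both defects.

Put $s=2^{t-1}$. A *hiding family* on $C$ consists of profiles $P^*$ and $P^c$, for $c\in C$, with the following properties:

- They have the same number of voters and are pairwise $t$-indistinguishable.
- In each of them, every candidate has at most $s$ first-place votes, except that $c$ has $s+1$ in $P^c$.

The number of voters in a hiding family is an upper bound on $N(m,t)$. Our first family adapts the parity construction of Halpern et al. [2024, Lemma 1].

**Lemma 3.** *For every $q\ge t+1$, there is a hiding family on $q$ candidates with $qs$ voters.*

*Proof.* Let the candidates be $\mathbb Z_q$. For each $i\in\mathbb Z_q$ we define a gadget with $s$ voters. Put $a=i$, $b=i+1$, and $D=\{i+2,\dots,i+t\}$, and let $R$ contain the remaining candidates. For each $S\subseteq D$, the gadget has one voter, with ranking
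$$S\succ a\succ b\succ D\setminus S\succ R\quad(|S|\text{ even}),\qquad S\succ b\succ a\succ D\setminus S\succ R\quad(|S|\text{ odd}).$$
Each set is ordered as in the sequence $i+2,\dots,i+q-1$. To *switch* the gadget is to exchange $a$ and $b$ in all its rankings.

Switching changes the answer to no $t$-query. Indeed, a query omits one of the $t+1$ candidates in $D\cup\{a,b\}$. If it omits $a$ or $b$, then no restricted ranking changes, since $a$ and $b$ are adjacent. If it omits $d\in D$, then voter $S$ before the switch has the same restricted ranking as voter $S\triangle\{d\}$ after it.

Only the voter $S=\emptyset$ ranks $a$ or $b$ first. So switching moves exactly one first-place vote, from $i$ to $i+1$.

Let $P^*$ be the union of the $q$ gadgets. By cyclic symmetry, it gives every candidate $s$ first-place votes. Obtain $P^c$ by switching gadget $c-1$. ∎

To use fewer voters, we group the candidates into clusters. An array hides the winning cluster, and Lemma 3 hides the winner inside it.

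**Lemma 4.** *Let $m>t$. If $\mathbb F_2^{\lceil\log m\rceil}$ contains a linear array of strength $t-1$ and size at most $K$, then $N(m,t)\le(K+2)(t+1)s$.*

*Proof.* Put $q=t+1$, and write $m=qM+q'$ with $M\ge0$ and $q\le q'<2q$. If $M\le K$, then Lemma 3, applied to all $m$ candidates, proves the claim. So suppose $M>K$, and let $h=\lceil\log M\rceil$.

Projecting the given subspace onto $h$ coordinates gives a linear array $A\subseteq\mathbb F_2^h$ of strength $t-1$ with $|A|\le K<2^h$. Some unit vector is therefore missing from $A$. We reorder the coordinates so that it is the last one. By linearity, distinct members of $A$ now differ within their first $h-1$ coordinates.

Since $2^{h-1}<M\le2^h$, we can choose $X\subseteq\mathbb F_2^h$ of size $M$ that contains an extension of every string of length $h-1$. The first choice of $\sigma_v|_X$ agrees with $v$ on the first $h-1$ coordinates. Thus, for each $x\in X$, the rankings $\sigma_{x+a}|_X$ with $a\in A$ have distinct first choices, and the first choice for $a=0$ is $x$.

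Let $T^*$ and $T^i$, for $i\in\mathbb Z_q$, be the family of Lemma 3. For rankings $\sigma$ of $X$ and $\tau$ of $\mathbb Z_q$, let $\sigma\otimes\tau$ order $X\times\mathbb Z_q$ by $\sigma$ on the first component, breaking ties by $\tau$ on the second. Given $x\in X$ and a member $T$ of the family, let $P(x,T)$ consist of the voters

- $\sigma_x|_X\otimes\tau$, for each voter $\tau$ of $T$, and
- $\sigma_{x+a}|_X\otimes\tau$, for each $a\in A\setminus\{0\}$ and each voter $\tau$ of $T^*$.

Let $Q$ be a $t$-query, with projections $Q_1\subseteq X$ and $Q_2\subseteq\mathbb Z_q$. The ranking $(\sigma\otimes\tau)|_Q$ is determined by $\sigma|_{Q_1}$ and $\tau|_{Q_2}$. Consider a random voter of $P(x,T)$. Conditioned on any value of $a$, the ranking $\tau|_{Q_2}$ has distribution $T^*|_{Q_2}$. Also, $a$ is uniform, so by Lemma 2 the distribution of $\sigma|_{Q_1}$ does not depend on $x$. Hence all the profiles $P(x,T)$ are $t$-indistinguishable.

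Different values of $a$ send their first-place votes to different clusters. So $(x,i)$ has $s+1$ votes in $P(x,T^i)$, and every other candidate has at most $s$. Together with any one profile $P(x,T^*)$, these form a hiding family on $qM$ candidates with $|A|qs$ voters.

Finally, apply Lemma 3 to the other $q'$ candidates, and merge the two electorates. Each voter appends the candidates of the other part in a fixed order. To make $c$ win, use the profile for $c$ in its own part and the starred profile in the other. The answer to a query is determined by the answers within the two parts, so indistinguishability is preserved. The number of voters is $|A|qs+q's\le(K+2)qs$. ∎

Lemmas 1 and 4 give our upper bound.

**Theorem 1.** *For all $2\le t<m$, with $h=\lceil\log m\rceil$,*
$$N(m,t)\le(t+1)\,2^{t}\Big(1+\min\big\{(2h)^r,\ (e(1+h/t))^t\big\}\Big).$$
*In particular, $N(m,t)=O((\log m)^r)$ for fixed $t$.*

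## 5 Shortlists

We turn to what an arbitrary election must reveal. Fix a profile $P$ with at most $n$ distinct rankings, whose weights may be arbitrary.

Let $\Omega$ be the set of rankings that have positive probability in some profile $t$-indistinguishable from $P$. These other profiles may have any number of rankings. The *shortlist* $W$ is the set of candidates ranked first by some member of $\Omega$. It contains every favorite of $P$, and it is determined by the query answers, without knowledge of $n$.

### 5.1 Polynomials in pairwise comparisons

For distinct candidates $c$ and $d$, define $y_{cd}:\Omega\to\{0,1\}$ by $y_{cd}(\sigma)=1$ if and only if $d\succ_\sigma c$. Let
$$Y_c=\{y_{cd}:d\ne c\},\qquad Y=\bigcup_{c\in C}Y_c.$$
For $S\subseteq Y$, let $y_S$ be the product of the members of $S$, with $y_\emptyset=1$. Since these functions are Boolean, $y_Sy_{S'}=y_{S\cup S'}$. For $Z\subseteq Y$, define
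$$V_k(Z)=\operatorname{span}\{y_S:S\subseteq Z,\ |S|\le k\}\subseteq\mathbb R^\Omega,$$
where we allow $k=\infty$. For subspaces $U$ and $U'$, let $U\cdot U'$ be the span of all pointwise products. Its dimension is at most $\dim U\cdot\dim U'$.

The next lemma is how the size of the electorate enters the argument.

**Lemma 5.** *Each of the following spaces has dimension at most $n$:*

1. *$V_r(Y_c)$, for any candidate $c$;*
2. *$V_{\lfloor t/4\rfloor}(Y)$;*
3. *$\sum_{c\in C}V_r(Y_c)$, provided $t$ is even.*

*Proof.* Each space is spanned by products of comparisons, any two of which together mention at most $t$ candidates. The respective counts are $2r+1$, $4\lfloor t/4\rfloor$, and $2r+2$. For $g$ in the space, $g^2$ is thus a linear combination of functions that each depend on the ranking of at most $t$ candidates. So $g^2$ has the same expectation under all profiles $t$-indistinguishable from $P$.

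If $g$ vanishes on the support of $P$, then this expectation is zero, and $g$ vanishes on all of $\Omega$. Restriction to the support of $P$ is therefore an injective linear map into a space of dimension at most $n$. ∎

On the other hand, a long shortlist forces a large dimension in high degree.

**Lemma 6.** $|W|\le\dim\sum_{c\in C}V_\infty(Y_c)$.

*Proof.* The function $\prod_{d\ne c}(1-y_{cd})\in V_\infty(Y_c)$ indicates that $c$ is ranked first. For $c\in W$, these functions are nonzero and have disjoint supports, so they are linearly independent. ∎

To connect the two lemmas, we show that relations of degree $r$ allow long products to be rewritten.

**Lemma 7.** *Let $k\ge r\ge1$, $c\in C$, and $Z\subseteq Y$. Suppose that for every $J\subseteq Y_c$ of size $k$, some linear combination of the products $y_I$ with $I\subseteq J$ and $|I|=r$, with coefficients not all zero, lies in $V_r(Z)$. Then, for all $j\ge0$,*
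$$V_j(Y_c)\subseteq V_j(Z)\cdot V_{k-1}(Y_c).$$

*Proof.* We use induction on $j$. The claim is trivial for $j<k$. For $j\ge k$, it suffices to treat $y_S$ with $S\subseteq Y_c$ and $|S|=j$. Choose $J\subseteq S$ of size $k$, and solve the given relation for a term with nonzero coefficient:
$$y_I=g+\sum_{I'\ne I}a_{I'}\,y_{I'},\qquad g\in V_r(Z),$$
where $I$ and $I'$ are $r$-element subsets of $J$. Multiplying by $y_{S\setminus I}$ gives
$$y_S=g\,y_{S\setminus I}+\sum_{I'\ne I}a_{I'}\,y_{(S\setminus I)\cup I'}.$$
By induction, the first term lies in $V_r(Z)\cdot V_{j-r}(Z)\cdot V_{k-1}(Y_c)\subseteq V_j(Z)\cdot V_{k-1}(Y_c)$. Each set $(S\setminus I)\cup I'$ is a proper subset of $S$, because it misses $I\setminus I'$. So the induction hypothesis covers the other terms as well. ∎

### 5.2 The length of the shortlist

We can now prove our main result. None of its bounds involves $m$.

**Theorem 2.** *Let $P$ have at most $n$ distinct rankings.*

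1. *If $t\ge3$, then $|W|\le2^{n-1}$. For $t=3$, some $n$-voter profile attains this bound whenever there is a Hadamard matrix of order $n\ge4$.*
2. *If $t\ge4$, then $|W|\le n^{\,r\,n^{1/r}}$.*
3. *If $t\ge4$ is even, then $|W|\le n\cdot2^{\,12r^2n^{1/r}}$.*

*Proof of (1).* For each $c\in W$, consider the following system over $\mathbb F_2$, with one unknown $u_\sigma$ for each $\sigma\in\Omega$:
$$\sum_\sigma u_\sigma=1,\qquad\sum_\sigma u_\sigma\,y_{cd}(\sigma)=0\quad\text{for all }d\ne c.$$
Its coefficient matrix has real rank at most $n$ by Lemma 5(1), and reducing modulo 2 cannot increase the rank. The system has a solution, namely the indicator vector of a single ranking in $\Omega$ that puts $c$ first. Hence it has at least $2^{|\Omega|-n}$ solutions.

The systems for distinct $c$ and $d$ have no common solution, because $y_{cd}+y_{dc}=1$. All solutions lie among the $2^{|\Omega|-1}$ vectors of odd weight. Therefore $|W|\le2^{n-1}$.

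For equality, apply Lemma 2 to the Hadamard array of Lemma 1. Each of the $2^{n-1}$ candidates is a favorite of some $P_x$. ∎

*Proof of (2).* Let $k=\lfloor rn^{1/r}\rfloor+1$, so that $\binom kr\ge(k/r)^r>n$. By Lemma 5(1), the $r$-fold products of any $k$ members of $Y_c$ are linearly dependent. Lemma 7 with $Z=\emptyset$ then gives
$$V_\infty(Y_c)=V_{k-1}(Y_c)\subseteq V_{k-1}(Y)$$
for every $c$. The last space is the product of $k-1$ copies of $V_1(Y)$, and $\dim V_1(Y)\le n$ by Lemma 5(2). Lemma 6 now gives $|W|\le n^{k-1}$. ∎

This argument pays a factor of $n$ for each unit of degree. For even $t$, we lower the cost by halving the degree repeatedly. The first halvings remove most of the degree, and we show that they need only a small set of comparisons, shared by all candidates.

*Proof of (3).* Let $G=\sum_cV_r(Y_c)$, so that $\dim G\le n$ by Lemma 5(3). Let $\ell$ be the least integer with $2^{r\ell}>n$. Then $\ell\ge1$ and $2^\ell\le2n^{1/r}$. For $0\le i\le\ell$, put $k_i=r2^i$, and note that $\binom{k_i}r\ge2^{ri}$.

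For each $i$ separately, we build a set $Z_i\subseteq Y$ greedily. Start with $Z_i=\emptyset$ and the subspace $H=\{0\}$. Look for a candidate $c$ and a set $J\subseteq Y_c$ of size $k_i$ whose $\binom{k_i}r$ products $y_I$, with $I\subseteq J$ and $|I|=r$, are linearly independent modulo $H$. If they exist, add $J$ to $Z_i$, enlarge $H$ by the span of these products, and repeat.

At all times $H\subseteq G\cap V_r(Z_i)$, and each round raises $\dim H$ by at least $2^{ri}$. The number of rounds is therefore at most $n/2^{ri}<2^{r(\ell-i)}$. Thus
$$Z_\ell=\emptyset\qquad\text{and}\qquad|Z_i|\le k_i\,2^{r(\ell-i)}.$$

When the process stops, the hypothesis of Lemma 7 holds with $k=k_i$ and $Z=Z_i$ for *every* candidate $c$. Applying that lemma with $i=\ell$, and then with each $i<\ell$, gives
$$V_\infty(Y_c)\subseteq V_{k_\ell}(Y_c),\qquad V_{k_{i+1}}(Y_c)\subseteq V_{2k_i}(Z_i)\cdot V_{k_i}(Y_c).$$
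Since $V_{k_0}(Y_c)=V_r(Y_c)\subseteq G$, we can chain these inclusions to obtain
$$V_\infty(Y_c)\subseteq G\cdot\prod_{i=0}^{\ell-1}V_{2k_i}(Z_i).$$
The right-hand side does not depend on $c$, so by Lemma 6 its dimension is at least $|W|$.

For $i<\ell$, we have
$$\dim V_{2k_i}(Z_i)\le B\big(k_i2^{r(\ell-i)},\,2k_i\big)\le\Big(\frac e2\,2^{r(\ell-i)}\Big)^{2k_i}\le2^{\,2k_i(r(\ell-i)+1)}.$$
Substituting $j=\ell-i$, we conclude that
$$\log\frac{|W|}n\le2r\,2^\ell\sum_{j\ge1}\frac{rj+1}{2^j}=2r(2r+1)\,2^\ell\le12r^2n^{1/r}.\qquad∎$$

For fixed $n$ and $t\ge3$, a list that obeys these bounds and contains every favorite can be found with $O(m)$ queries. Add the candidates to a working list one at a time. After each addition, make all $t$-queries inside the list, and replace the list by the shortlist of the restricted profile. A favorite of $P$ remains a favorite in every restriction containing it, so it is never discarded. By Theorem 2, the working list always has bounded size.

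## 6 Electorate Size and Success Probability

### 6.1 Plurality and STV

We first record when there is no ambiguity at all. The positive half of the next statement is an instance of the neighborliness theorem of Kahle [2010], and we include its short proof.

**Proposition 1.** *If $P$ has fewer than $2^{t-1}$ distinct rankings, then every profile $t$-indistinguishable from $P$ has the same plurality scores and the same STV winners. For both rules, $p_f(n,t)=1$ if $n<2^{t-1}$, and $p_f(n,t)\le1/2$ otherwise.*

*Proof.* Suppose that $P'$ is $t$-indistinguishable from $P$ and gives $c$ a different plurality score. Choose a minimal set $J\subseteq C\setminus\{c\}$ for which $(y_{cd})_{d\in J}$ has different distributions under $P$ and $P'$. Then $|J|\ge t$, since otherwise $J\cup\{c\}$ would be a $t$-query.

By minimality, the difference of the two distributions sums to zero along every edge of the cube $\{0,1\}^J$. It is therefore a nonzero constant with alternating sign. So $P$ gives positive probability to at least $2^{|J|-1}\ge2^{t-1}$ points, a contradiction. Applying this to $P|_S$ and $P'|_S$ for all $S\subseteq C$ proves the claim for STV.

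For $n\ge2^{t-1}$, apply Lemma 2 to the vectors of even weight in $\mathbb F_2^t$, which form an array of strength $t-1$. ∎

For query sizes that grow with $m$, we also need a bound on the size of $\Omega$.

**Lemma 8.** *If $t\ge4$ and $P$ has at most $n$ distinct rankings, then $n\ge B(\lfloor\log|\Omega|\rfloor,\lfloor t/4\rfloor)$.*

*Proof.* We use the following theorem [Keevash and Sudakov, 2005; Ben-Eliezer et al., 2012]: on any set of at least $2^h$ points of a Boolean cube, the polynomials over $\mathbb F_2$ of degree at most $u$ restrict to a space of dimension at least $B(h,u)$.

The comparisons embed $\Omega$ in a Boolean cube. The evaluation matrix of the monomials has real rank at least its rank over $\mathbb F_2$. Now apply Lemma 5(2). ∎

**Theorem 3.** *Fix $t\ge3$, and let $m\to\infty$.*

1. *If $t=3$ or $t$ is even, then $N(m,t)=\Theta((\log m)^r)$.*
2. *If $t\ge5$ is odd, then $N(m,t)$ is $\Omega((\log m/\log\log m)^r)$ and $O((\log m)^r)$.*

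*Moreover, for all $3\le t<m$, setting $\beta=2+(\log m)/t$, we have $\beta^{t/7}\le N(m,t)\le\beta^{5t}$.*

*Proof.* The upper bounds in (1) and (2) are Theorem 1. Let $n=N(m,t)$, and let $P$ be one of the $m$ profiles witnessing this value. Its shortlist is all of $C$, so Theorem 2 gives
$$\log m\le\begin{cases}n-1&\text{if }t=3,\\ \log n+12r^2n^{1/r}&\text{if }t\text{ is even},\\ r\,n^{1/r}\log n&\text{if }t\ge5\text{ is odd}.\end{cases}$$
Since $\log n=O(\log\log m)$ by Theorem 1, the lower bounds follow.

For the last statement, note that $1+\lceil\log m\rceil/t\le\beta$ and $\beta\ge2$. Theorem 1 gives
$$n\le2(t+1)(2e\beta)^t\le(4e\beta)^t\le\beta^{5t}.$$
For the lower bound there are three cases.

- If $\log m<4t$, then $\beta<6$, and Proposition 1 gives $n\ge2^{t-1}\ge\beta^{t/7}$.
- If $\log m\ge4t$ and $t=3$, then $n\ge1+\log m\ge\beta\ge\beta^{t/7}$.
- If $\log m\ge4t$ and $t\ge4$, put $h=\lfloor\log m\rfloor$ and $u=\lfloor t/4\rfloor\ge t/7$. Then $h/u\ge2(\log m)/t\ge\beta$. Since $|\Omega|\ge m$, Lemma 8 gives $n\ge(h/u)^u\ge\beta^{t/7}$. ∎

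The same results describe how the success probability decays as the electorate grows.

**Theorem 4.** *Let $f$ be a top-supported rule, such as plurality or STV. Then $p_f(n,2)=0$ for $n\ge2$. For fixed $t\ge3$ and $n\to\infty$:*

1. *$p_f(n,3)=2^{-(1+o(1))n}$;*
2. *$p_f(n,t)=2^{-\Theta(n^{1/r})}$ if $t$ is even;*
3. *$2^{-O(n^{1/r}\log n)}\le p_f(n,t)\le2^{-\Omega(n^{1/r})}$ if $t\ge5$ is odd.*

*Proof.* For $t=2$, apply Lemma 2 to the array consisting of the all-zeros and all-ones vectors, and let $h\to\infty$.

For $t\ge3$, an algorithm can make all $t$-queries and output a uniformly random member of $W$. It succeeds with probability at least $1/|W|$, so Theorem 2 gives the lower bounds.

For the upper bounds, take $h=\lfloor\frac12(n/2)^{1/r}\rfloor$. Lemma 1(1) provides an array of size at most $n$, and Lemma 2 gives $p_f(n,t)\le n2^{-h}=2^{-\Omega(n^{1/r})}$.

For $t=3$, we use Hadamard arrays instead. There is a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$ [Paley, 1933]. By the prime number theorem for arithmetic progressions, there is one of order $n'\le n$ with $n'=(1-o(1))n$. Lemma 2 gives $p_f(n,3)\le n'2^{-(n'-1)}$. ∎

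### 6.2 Other voting rules

For top-supported rules, three is the smallest query size that gives a guarantee independent of $m$. For arbitrary rules, the corresponding size is four.

**Theorem 5.** *Every voting rule $f$ satisfies $p_f(n,4)\ge2^{-n^2}$. In contrast, there is a positional scoring rule $f$, with a nonincreasing scoring vector for each $m$, such that $p_f(16,3)=0$.*

*Proof.* For $t=4$, Lemma 8 gives $|\Omega|<2^n$. So at most $(|\Omega|+1)^n\le2^{n^2}$ profiles with at most $n$ voters are consistent with the answers. Choose one of them uniformly and output one of its winners.

For the second claim, let $\alpha_j=m-j+1$ if $j\equiv1\pmod8$, and $\alpha_j=m-j$ otherwise. This is the Borda count with a bonus point at every eighth position. Take $m=8b$, and divide the candidates into $b$ blocks, each identified with $\mathbb F_2^3$. One group of eight voters ranks the blocks in increasing order, and a second group of eight ranks them in decreasing order. Within every block, each group uses each of the eight rankings $\sigma_v$ once. Obtain $P^i$ by one change: within block $i$, the first group instead uses each $\sigma_v$ with $v$ of even weight twice.

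A $3$-query meets at most one block in more than one candidate. A voter's answer therefore depends only on the voter's group and on at most two coordinates of the vector $v$ used in that block. These coordinates are uniform within each group, so $P^1,\dots,P^b$ are $3$-indistinguishable.

Every pairwise contest is tied, so all Borda scores are equal. In $P^i$, the even-weight candidates of block $i$ receive three bonus points, and all others receive at most two. The $b$ profiles thus have disjoint sets of winners. Hence $p_f(16,3)\le1/b$ for every $b$. ∎

## 7 Discussion

For any fixed query size, the plurality impossibility of Halpern et al. [2024] already holds for electorates that are polylogarithmic in the number of candidates. Having fewer voters than candidates is therefore no protection. Still, for $t\ge3$, what can be concealed is limited by the number of distinct rankings, and adding candidates cannot lengthen the shortlist indefinitely.

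Our bounds for fixed odd $t\ge5$ determine the exponent of $\log m$, but they leave a gap of $(\log\log m)^r$. The proof for even $t$ uses linear relations among the spaces $V_r(Y_c)$ of different candidates. Certifying such a relation by squaring takes queries of size $2r+2$, one more than is available when $t$ is odd. The parity argument avoids this obstacle for $t=3$, and we conjecture that $N(m,t)=\Theta((\log m)^r)$ for every fixed $t$.

Our negative results remain valid when each query is answered by an independently sampled anonymous voter. The shortlists, however, rely on exact answers, and we have not given an efficient way to compute them. Finding comparable lists in time polynomial in $n$ and $m$ is a natural next question.
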